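# Max-integral-flow/min-multicut theorems independent of total capacity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Obata (STOC 2004) bounded the ratio of the minimum multicut to the maximum *integral* multicommodity flow in undirected graphs whose minimum multicut has weight $M=\epsilon C$, where $C$ is the total capacity. We show that $C$ can be replaced by the number $n$ of vertices. For integer capacities and $k$ terminals, the ratio is $O((1+n/M)\log k)$, in place of $O(\epsilon^{-1}\log k)$. For graphs excluding a fixed minor it is $O(1+n/M)$, in place of $O(1/\epsilon)$. For simple unit-capacity graphs with $\delta n^2$ edges and $\epsilon\delta\ge 1/n$, it is $O(\log\frac1{\epsilon\delta})$, in place of $O(1/\sqrt{\epsilon\delta})$. The last two bounds are optimal. For the first, we construct instances with $n/M=\Theta(1/\epsilon)$ and ratio $\Omega(\epsilon^{-1}\log k/\log\epsilon^{-1})$. Our flows can be found in deterministic polynomial time.

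## 1. INTRODUCTION

The minimum multicut of an undirected graph is at most $O(\log k)$ times its maximum fractional multicommodity flow, where $k$ is the number of terminals [10, 18]. For integral flows the ratio can be $\Omega(k)$, even in planar graphs [11]. Obata [21] showed that it is small when the minimum multicut is a large fraction $\epsilon$ of the total capacity. His bounds are $O(\epsilon^{-1}\log k^*)$ in general, where $k^*\le k$ is the vertex cover number of the demand graph, $O(1/\epsilon)$ for graphs excluding a fixed minor, and $O(1/\sqrt{\epsilon\delta})$ for $\delta$-dense graphs. He left open whether the dependence on $\epsilon$ is correct beyond the planar case.

These bounds deteriorate when capacity is added to parts of the graph that the multicut avoids. In this work we show that the multicut need only be compared with the number of vertices. Throughout, $\log x$ means $\max\{1,\log_2x\}$.

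**THEOREM 1.** *Let $G$ be a simple undirected graph on $n$ vertices with positive integer capacities of total $C$. Let $K$ be a demand graph with vertex cover number $k^*$. Let $M=\epsilon C>0$ be the weight of a minimum multicut and $\nu$ the weight of a maximum integral flow.*

*(i) For any $G$, we have $M/\nu=O\big((1+n/M)\log k^*\big)$.*

*(ii) If $G$ excludes $K_{r,r}$ as a minor for a constant $r$, then $M/\nu=O(1+n/M)$.*

*(iii) If all capacities are $1$, then $M/\nu=O\big((1+n/M)\log(n^2/M)\big)$. In particular, if $G$ has at least $\delta n^2$ edges and $\epsilon\delta\ge1/n$, then $M/\nu=O(\log\frac1{\epsilon\delta})$.*

*In each case an integral flow achieving the bound can be computed in deterministic polynomial time.*

Once isolated vertices are discarded, $n\le 2C$, and so $1+n/M\le3/\epsilon$. Parts (i) and (ii) therefore contain Obata's bounds, and improve them by a factor of order $\min\{C/n,1/\epsilon\}$. When $M\ge n$, the dependence on $\epsilon$ disappears, and integral flows satisfy the same worst-case bounds as fractional ones. Part (iii) is an exponential improvement for dense graphs.

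Parts (ii) and (iii) are optimal, the latter in the range $M\ge n$. The next theorem shows that the two factors in (i) must essentially be multiplied. It also answers Obata's question for general graphs up to a factor $\log(1/\epsilon)$.

**THEOREM 2.** *There is a constant $N_0$ with the following property. For every integer $w\ge2$ and every even $N\ge\max\{w^2,N_0\}$, there is a unit-capacity instance of maximum degree $3$ with $k=wN$ terminals, $\epsilon=\Theta(1/w)$, $n/M=\Theta(w)$, and*
$$M/\nu=\Omega(w\log k/\log w).$$

Like Obata, we route one path at a time and show that the unused edges still have a large multicut. He subtracts the full length of each path from his lower bound on the multicut. We subtract only the edges of large effective resistance, and the graph has $O(n)$ of these. The other used edges are kept *spectrally thin*, so that they take up at most a quarter of any cut.

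We maintain thinness by the barrier method of Batson, Spielman and Srivastava [2], which was extended to higher-rank updates in [7]. We use the higher-power potential of Allen-Zhu, Liao and Orecchia [1] and Lee and Sun [17]. The difficulty is that a path is added all at once, and many of its edges may push toward the barrier in the same direction. Far from the barrier, the Kadison–Singer theorem [20] controls this effect. Near the barrier, we use a form of region growing in which an edge is lengthened according to its correlation with edges reached earlier. This is the main new ingredient, and it is presented in Section 2. Section 3 gives the routing algorithm, Section 4 gives applications, and Section 5 gives the lower bounds.

Later bounds on the integral flow/multicut ratio have mostly assumed that the supply and demand graphs have a suitable joint drawing in the plane or on a surface [4, 9, 14]. For edge-disjoint paths in general graphs, Chekuri, Khanna and Shepherd [3] proved an integrality gap of $O(\sqrt n)$, and Chuzhoy and Li [5] obtained a polylogarithmic approximation with congestion $2$. The closest result to ours is that of Rao and Zhou [22]. They obtain a polylogarithmic approximation without congestion when every cut has $\Omega(\log^5n)$ edges, and they too route in subgraphs that approximate all cuts. Theorem 1 assumes no connectivity and loses a single logarithm.

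### 1.1 Definitions and notation

We replace an edge of capacity $c$ by $c$ parallel unit edges, and write $E$ for the set of unit edges. A *$K$-path* is a path joining the ends of an edge of $K$, and these ends form a *demand pair*. An integral flow is a family of edge-disjoint $K$-paths. A *$K$-cut*, or multicut, is a set of edges meeting every $K$-path.

For $z:E\to\mathbf R_{\ge0}$ and $F\subseteq E$, put $z(F)=\sum_{e\in F}z_e$, and let $M(z)$ be the least $z$-weight of a $K$-cut. We identify an edge set with its indicator function. The set of edges with exactly one end in $B\subseteq V$ is $\nabla(B)$. We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the operator norm, and $\preceq$ for the semidefinite order.

## 2. THREE PATH LEMMAS

Each routing step will need a path that has small cost and along which a given family of vectors does not accumulate in any one direction.

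An *input* consists of weights $z_e\in\{0,1,256\}$, costs $a_e\ge0$, and vectors $y_e$ in a Euclidean space, for $e\in E$. Put $\Omega=\sum_ez_ey_ey_e^T$. For $\gamma\ge1\ge\eta>0$, call $(\gamma,\eta)$ *valid* for $(G,K)$ if every input satisfying
$$M(z)\ge M/4,\qquad \sum_ez_ea_e\le M,\qquad \operatorname{tr}\Omega+\operatorname{tr}\Omega^2\le\eta M \tag{1}$$
has a $K$-path $p$ in the support of $z$ with
$$a(p)\le\gamma,\qquad \Big\|\sum_{e\in p}y_ey_e^T\Big\|\le1. \tag{2}$$

We find a valid pair for each of the three families. In each case, if there were no such path, a decomposition would give a $K$-cut of $z$-weight less than $M/4$.

### 2.1 General graphs

Fix an input satisfying (1) with $\eta=2^{-20}$, and discard the edges with $z_e=0$. In this subsection and in Section 2.3 we multiply every $y_e$ by $32$. Then $\operatorname{tr}\Omega+\operatorname{tr}\Omega^2\le M$, and the norm in (2) is allowed to be as large as $1024$.

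Let $\pi:V\to\mathbf R_{\ge0}$ have total mass at most $M$. We remove regions one at a time, and $H$ denotes the graph that remains. For $B\subseteq V(H)$, let $E(B)$ be the set of edges of $H$ with at least one end in $B$, and define
$$\operatorname{vol}(B)=\pi(B)+\sum_{e\in E(B)}z_e\big(a_e+|y_e|^2+y_e^T\Omega y_e\big).$$
Removing $B$ removes all of $E(B)$. Hence the volumes of the successive regions sum to at most
$$M+M+\operatorname{tr}\Omega+\operatorname{tr}\Omega^2\le3M. \tag{3}$$
The same bound holds for the volume of any single set.

The procedure below follows the region growing of [10, 18], except that its lengths depend on the history of the region.

**Region Growing with Memory:** Start from a *seed* $B_0$ with $\pi(B_0)>0$. The seed consists of a vertex $x$ and possibly some neighbors of $x$, each joined to $x$ by an edge with $a_e+|y_e|^2\le400$. For $j\ge0$, define lengths on $H$ by
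$$\ell_j(e)=a_e+|y_e|^2+\sum_{i=0}^{j-1}4^{j-i}\sum_{f\in E(B_i)}\langle y_e,y_f\rangle^2 .$$
For $j\ge1$, let $B_j$ be the set of vertices within $\ell_j$-distance $400$ of $B_{j-1}$. Stop at the first $J\ge1$ with $\operatorname{vol}(B_J)\le8\operatorname{vol}(B_{J-1})$. Among the $\ell_J$-balls around $B_{J-1}$ with radius in $[0,400]$, output one, $B$, whose boundary in $H$ has least $z$-weight.

**LEMMA 3.** *The procedure stops with $J\le1+\log_8(3M/\pi(B_0))$, and*
$$z(\nabla_H(B))\le\operatorname{vol}(B)/25.$$
*Any two vertices of $B$ are joined by a path $p$ in $H$ with*
$$a(p)\le800(J+1),\qquad\Big\|\sum_{e\in p}y_ey_e^T\Big\|\le880.$$

PROOF. The volume starts at $\pi(B_0)$ or more, never exceeds $3M$, and grows by a factor greater than $8$ at each stage before the last. This bounds $J$. It also gives $\operatorname{vol}(B_i)\le8^{-(J-1-i)}\operatorname{vol}(B_{J-1})$ for $i<J$.

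Since $z_f\ge1$ on $H$,
$$\sum_ez_e\sum_{f\in E(B_i)}\langle y_e,y_f\rangle^2=\sum_{f\in E(B_i)}y_f^T\Omega y_f\le\operatorname{vol}(B_i).$$
Therefore
$$\sum_{e\in E(B_J)}z_e\ell_J(e)\le\operatorname{vol}(B_J)+\sum_{i<J}4^{J-i}\operatorname{vol}(B_i)\le(8+8)\operatorname{vol}(B_{J-1}).$$
A ball with radius uniform in $[0,400]$ cuts only edges of $E(B_J)$, and cuts $e$ with probability at most $\ell_J(e)/400$. As $B\supseteq B_{J-1}$, the boundary bound follows.

Every vertex of $B_J$ is reached from $x$ by a concatenation of paths $p_0,\dots,p_J$, some possibly empty, with $p_j\subseteq E(B_j)$ and $\ell_j(p_j)\le400$. Their total cost is at most $400(J+1)$. Let $P_j$ be the matrix with columns $y_e$, $e\in p_j$. The term $|y_e|^2$ in $\ell_j$ gives $\|P_j^TP_j\|\le400$. For $i<j$, bounding the operator norm by the Frobenius norm gives
$$\|P_i^TP_j\|^2\le\sum_{e\in p_j}\sum_{f\in E(B_i)}\langle y_e,y_f\rangle^2\le400\cdot4^{-(j-i)}.$$

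The matrix $\sum_jP_jP_j^T$ has the same norm as the block matrix $(P_i^TP_j)_{i,j}$. That norm is at most the largest row sum of the symmetric scalar matrix $(\|P_i^TP_j\|)_{i,j}$, which is at most
$$400+2\sum_{t\ge1}20\cdot2^{-t}=440 .$$
Given two vertices of $B$, take a simple path between them in the union of their two walks from $x$. Dropping edges increases neither the cost nor the norm. ∎

**COROLLARY 4.** *For every $G$, a pair with $\gamma=O(\log k^*)$ and $\eta=2^{-20}$ is valid.*

PROOF. As in Günlük [12], we grow regions from a minimum vertex cover of $K$. Give each cover vertex mass $\pi=M/k^*$. While $H$ contains a cover vertex, use it as a seed and remove the resulting region. If some region contains a demand pair, Lemma 3 supplies the required path.

Otherwise no region contains a demand pair. Neither does the set of leftover vertices, because it misses the cover. The boundaries of the regions, together with the edges of weight zero, then form a $K$-cut. By (3), its weight is at most $3M/25<M/4$, contrary to (1). ∎

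### 2.2 Graphs excluding $K_{r,r}$

Here an existing decomposition suffices. A graph excluding $K_{r,r}$ as a minor also excludes $K_{2r}$. For any nonnegative edge lengths $\ell$, such a graph has a random vertex partition in which vertices of the same part are at distance at most $1$, and each edge $e$ is cut with probability at most $\beta\ell(e)$. Here $\beta\ge1$ depends only on $r$. This goes back to Klein, Plotkin and Rao [15], and Conroy and Filtser [6, Theorem 2] show that one can take $\beta=O(\log r)$.

**LEMMA 5.** *If $G$ excludes $K_{r,r}$ as a minor, then $(\gamma,\eta)=(10\beta,1/(10\beta))$ is valid.*

PROOF. On the support of $z$, put $\ell(e)=a_e/\gamma+|y_e|^2$. A $K$-path of length at most $1$ satisfies (2), since the norm of a positive semidefinite matrix is at most its trace. If there is no such path, the random partition separates every demand pair. The expected weight of the edges it cuts is at most $\beta(M/\gamma+\eta M)=M/5$, contrary to (1). ∎

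### 2.3 Dense graphs

In a simple unit-capacity graph, a vertex of large degree has many distinct neighbors. This lets us start from larger seeds.

**LEMMA 6.** *If $G$ is simple with unit capacities, then a pair with $\gamma=O(\log(n^2/M))$ and $\eta=2^{-20}$ is valid.*

PROOF. Use the scaling of Section 2.1, and give every vertex mass $\pi=M/n$. First delete the edges with $a_e+|y_e|^2>400$. Their total $z$-weight is at most $2M/400$.

Put $d=M/(4096n)$. While $H$ is nonempty, pick a vertex $x$. If its degree in $H$ is less than $d$, remove it as a singleton region. All such removals together cut weight at most $256dn=M/16$. Otherwise, grow a region from the seed consisting of $x$ and all its neighbors in $H$, and remove it. This seed has mass at least $Md/n$, so $J=O(\log(n^2/M))$.

If a region contains a demand pair, Lemma 3 supplies the path. If none does, we obtain a $K$-cut of weight at most
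$$M/200+M/16+3M/25<M/4,$$
contrary to (1). ∎

## 3. FROM PATH LEMMAS TO INTEGRAL FLOWS

In this section we turn a valid pair into a large integral flow. We begin with the linear algebra used to track the unused edges.

Orient $E$ arbitrarily. Let $\mathcal U\subseteq\mathbf R^E$ be the span of the signed indicator vectors of the cuts $\nabla(B)$, so that $\dim\mathcal U\le n$. Let $v_e$ be the orthogonal projection onto $\mathcal U$ of the coordinate vector of $e$. All matrices below act on $\mathcal U$. Define
$$Y(z)=\sum_ez_ev_ev_e^T .$$
For $x\in\mathcal U$ we have $x^TY(z)x=\sum_ez_ex_e^2$. In particular, $Y(E)=I$ and $\sum_e|v_e|^2\le n$.

The number $|v_e|^2$ is the effective resistance of $e$. Put $\theta=2^{-24}$, and call $e$ *weak* if $|v_e|^2>\theta$. The set $W$ of weak edges has size at most $2^{24}n$.

**LEMMA 7.** *If $z\ge0$ and $Y(z)\succeq I/2$, then $M(z)\ge M/2$.*

PROOF. Testing the hypothesis on the signed indicator of a cut gives $z(\nabla(B))\ge|\nabla(B)|/2$ for every $B$. Let $F$ be a $K$-cut, and let $B_1,B_2,\dots$ be the components of $G\setminus F$. The edges between components also form a $K$-cut, so
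$$z(F)\ge\tfrac12\sum_iz(\nabla(B_i))\ge\tfrac14\sum_i|\nabla(B_i)|\ge M/2.\qquad∎$$

We use the Kadison–Singer theorem of Marcus, Spielman and Srivastava [20] in the following form. For symmetric matrices $H_1,\dots,H_m$ of rank at most one, there are signs $\sigma_i\in\{\pm1\}$ with
$$\Big\|\sum_i\sigma_iH_i\Big\|\le13\,\Big\|\sum_iH_i^2\Big\|^{1/2}. \tag{4}$$
Kyng, Luh and Song [16] prove this with the constant $4$. Ezeunala and Jiang [8, Theorem 1.1] find signs satisfying (4) in deterministic polynomial time when the matrices are rational. Repeated halving, as in Harvey and Olver [13], gives the next lemma.

**LEMMA 8.** *Every $S\subseteq E\setminus W$ has a subset $S'$ with $\|256\,Y(S')-Y(S)\|\le1/4$. In particular, $256\,Y(S')\preceq2I$.*

PROOF. Put $S_0=S$. For $i=0,\dots,7$, apply (4) to the matrices $v_ev_e^T$, $e\in S_i$, and let $S_{i+1}$ be the set of edges with sign $+1$. The squares of these matrices sum to at most $\theta Y(S_i)$. So, as long as $\|2^iY(S_i)\|\le2$,
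$$\|2^{i+1}Y(S_{i+1})-2^iY(S_i)\|\le13\sqrt{2^{i+1}\theta}.$$
The right-hand sides sum to at most $13\cdot2^{-8}/(1-2^{-1/2})<1/4$. Since $\|Y(S)\|\le1$, the condition holds at every stage by induction. Take $S'=S_8$. ∎

### 3.1 Proof of Theorem 1

The three bounds follow from one statement.

**THEOREM 9.** *If $(\gamma,\eta)$ is valid for $(G,K)$, then*
$$M/\nu\le2^{27}\gamma\Big(1+\frac n{\eta M}\Big).$$

PROOF. Let $s$ be the least positive integer with $2^s\ge2^{19}n/(\eta M)$, and set
$$q=2s,\qquad\Delta=\frac{2^{s+7}\gamma}M,\qquad T=\min\Big\{\frac2\Delta,\ \frac{M^2}{2^{27}\gamma n}\Big\}.$$
The algorithm stores the weak edges it has used in $D$ and the other used edges in $X$.

**Thin Integral Flow:** Set $X,D\leftarrow\emptyset$. For $t=0,1,\dots,\lfloor T\rfloor$, do the following.

1. Set $A\leftarrow(2+t\Delta)I-16\,Y(X)$ and $A_+\leftarrow A+\Delta I$.
2. Apply Lemma 8 to $S=E\setminus(W\cup X)$, obtaining $S'$.
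3. For $e\in S'$, set
$$z_e=256,\qquad a_e=\frac M4\cdot\frac{v_e^TA_+^{-q-1}v_e}{\operatorname{tr}A_+^{-q-1}},\qquad y_e=16A_+^{-s/2}v_e.$$
For $e\in W\setminus D$, set $z_e=1$, $a_e=M/(2^{25}n)$ and $y_e=0$. On all other edges, set all three to zero.
4. Route a $K$-path $p$ in the support of $z$ that satisfies (2). Add $p\cap S'$ to $X$ and $p\cap W$ to $D$.

The support of $z$ avoids $X\cup D$, so the routed paths are edge-disjoint. We show that every iteration can be carried out, and that at the start of iteration $t$,
$$A\succ0,\qquad\operatorname{tr}A^{-q}\le n4^{-s},\qquad|D|\le2^{25}t\gamma n/M. \tag{5}$$
For $t=0$ we have $A=2I$, and (5) holds. Suppose that it holds for some $t\le T$.

*The input satisfies (1).* Since $t\Delta\le2$ and $A\succ0$, we have $Y(X)\preceq I/4$. The definition of $T$ also gives $|D|\le M/4$. By Lemma 8,
$$Y(z+D)=Y(W)+256\,Y(S')\succeq I-Y(X)-I/4\succeq I/2.$$
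Lemma 7 now gives $M(z)\ge M/2-|D|\ge M/4$.

Because $256\,Y(S')\preceq2I$, the edges of $S'$ contribute at most $M/2$ to $\sum_ez_ea_e$. The weak edges also contribute at most $M/2$.

The same matrix inequality gives $0\preceq\Omega\preceq512A_+^{-s}$. We have $\operatorname{tr}A_+^{-2s}\le n4^{-s}$, and hence $\operatorname{tr}A_+^{-s}\le n2^{-s}$ by Cauchy–Schwarz. Comparing eigenvalues,
$$\operatorname{tr}\Omega+\operatorname{tr}\Omega^2\le2^9n2^{-s}+2^{18}n4^{-s}\le2^{19}n2^{-s}\le\eta M.$$
So the path $p$ of step 4 exists.

*The path does not cross the barrier.* Put $Q=16\,Y(p\cap S')$. The next value of $A$ is $A_+-Q$. The bound $a(p)\le\gamma$ gives $|p\cap W|\le2^{25}\gamma n/M$, which preserves the last part of (5). It also gives
$$\operatorname{tr}(A_+^{-q-1}Q)\le\frac{64\gamma}M\operatorname{tr}A_+^{-q-1}. \tag{6}$$

Lemma 8 gives $\|Q\|\le1/8$, and the norm bound in (2) says that $\|A_+^{-s/2}QA_+^{-s/2}\|\le1/16$. Let $Z=A_+^{-1/2}QA_+^{-1/2}$. Since $\lambda^{-1}\le1+\lambda^{-s}$ for all $\lambda>0$,
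$$\|Z\|=\|Q^{1/2}A_+^{-1}Q^{1/2}\|\le\|Q\|+\|Q^{1/2}A_+^{-s}Q^{1/2}\|\le\tfrac18+\tfrac1{16}<\tfrac14 .$$
Thus $A_+-Q\succ0$.

*The potential does not increase.* As in [1, 17], we use the Lieb–Thirring inequality [19]: $\operatorname{tr}(PRP)^q\le\operatorname{tr}(P^qR^qP^q)$ for positive semidefinite $P,R$ and positive integers $q$. Taking $P=A_+^{-1/2}$ and $R=(I-Z)^{-1}$, we get
$$\operatorname{tr}(A_+-Q)^{-q}\le\operatorname{tr}\big(A_+^{-q}(I-Z)^{-q}\big).$$
For $0\le x\le1/4$, the mean value theorem gives
$$(1-x)^{-q}\le1+(4/3)^{2s+1}qx\le1+2^{s+1}qx.$$
Combining these two inequalities with (6),
$$\begin{aligned}\operatorname{tr}(A_+-Q)^{-q}&\le\operatorname{tr}A_+^{-q}+2^{s+1}q\operatorname{tr}(A_+^{-q-1}Q)\\&\le\operatorname{tr}A_+^{-q}+q\Delta\operatorname{tr}A_+^{-q-1}\\&\le\operatorname{tr}A^{-q}.\end{aligned}$$
The last step is the convexity of $\lambda^{-q}$, applied to each eigenvalue. This proves (5) for $t+1$.

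The algorithm therefore routes more than $T$ paths. Since $2^s\le2+2^{20}n/(\eta M)$ and $\eta\le1$,
$$M/\nu\le\gamma\max\{2^{s+6},\,2^{27}n/M\}\le2^{27}\gamma\big(1+n/(\eta M)\big).\qquad∎$$

Corollary 4 and Lemmas 5 and 6 now give parts (i), (ii) and (iii) of Theorem 1. In (ii), the bound with its dependence on $r$ is $O(\log r+(n/M)\log^2r)$. For the second sentence of (iii), note that $M\ge\epsilon\delta n^2\ge n$.

It remains to check the running time. Suppose first that $C$ is polynomially bounded. The vectors $v_e$ are rational, so [8] makes Lemma 8 algorithmic. The procedures of Section 2 use only the costs $a_e$ and the inner products $\langle y_e,y_f\rangle$, and these are rational when $\gamma$ is rounded up to an integer. Lemma 5 requires only a shortest path computation, and a 2-approximate vertex cover suffices in Corollary 4. We do not know $M$, so we try each value in $\{1,\dots,C\}$, stop a run if a step fails, and keep the largest flow.

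For arbitrary capacities in (i) and (ii), let $m$ be the number of original edges. Compute a maximum fractional flow supported on at most $m$ paths, and let $\nu^*$ be its weight. If $\nu^*\ge2m$, rounding down the path weights leaves at least $\nu^*/2$. This suffices, because $M=O(\nu^*\log k^*)$ in general [12] and $M=O(\nu^*)$ in case (ii) [6, 15].

Otherwise $\nu^*<2m$. The saturated edges form a multicut, and each has capacity at most $\nu^*$, so $M<2m^2$. Truncating all capacities at $2m^2$ then preserves $M$ and makes $C$ polynomial. This completes the proof of Theorem 1.

## 4. SOME APPLICATIONS

### 4.1 Approximating integral flows and edge-disjoint paths

The bounds in Theorem 1 are nonincreasing in $M$, and $M\ge\nu$. We obtain the following.

**COROLLARY 10.** *The maximum integral flow $\nu>0$ can be approximated in polynomial time within $O((1+n/\nu)\log k^*)$. The factor is $O(1+n/\nu)$ for graphs excluding a fixed minor, and $O((1+n/\nu)\log(n^2/\nu))$ for simple unit-capacity graphs.*

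In the edge-disjoint paths problem, each demand pair may be served only once. The reduction in [21] loses a factor equal to the maximum degree. This loss can be avoided.

**COROLLARY 11.** *Let $G$ be a simple unit-capacity graph with $n$ vertices and $k$ terminals. Let $M'$ be the minimum, over $F\subseteq E$, of $|F|$ plus the number of demand pairs connected in $G\setminus F$. If $M'>0$, then*
$$\Omega\left(\frac{\min\{M',\,M'^2/n\}}{\min\{\log k,\ \log(n^2/M')\}}\right)$$
*distinct demand pairs can be joined by edge-disjoint paths, in polynomial time. No solution joins more than $M'$ pairs.*

PROOF. The last claim holds because each routed pair either uses an edge of $F$ or stays connected in $G\setminus F$.

For each demand pair, attach a new leaf to each of its ends by a unit edge, and move the demand to the two leaves. The new instance has minimum multicut $M'$ and at most $k^2$ terminals, and its integral flows serve each pair at most once. We check that the proof of Theorem 1 goes through with $n$ counting only the original vertices.

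Corollary 4 is unchanged. In Lemma 6, put mass only on original vertices, choose $x$ among them, and count only original edges in its degree. Remove a vertex of small degree together with its leaves; this region contains no demand pair. Any leaves left at the end are isolated.

In Section 3, define $v_e$ using the original graph alone. An unused leaf edge gets $z_e=1$, $a_e=0$ and $y_e=0$, and a used one is added to $D$. Lemma 7 still applies to $z+D$, because this function equals $1$ on every leaf edge. Each path adds exactly two leaf edges to $D$. If we replace $T$ by $\min\{T/2,M'/16\}$, then $|D|\le M'/4$ still holds at the start of each iteration, and the rest of the proof is unchanged. ∎

### 4.2 Packing odd cycles

Obata [21] notes that a graph which needs $\epsilon n^2$ edge deletions to become bipartite contains $\Omega(\epsilon^{3/2}n^2)$ edge-disjoint odd cycles. His reduction, combined with Corollary 11, gives $\Omega(\epsilon n^2/\log(1/\epsilon))$ for every $\epsilon\ge1/n$.

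**THEOREM 12.** *Let $\tau>0$ be the least number of edges whose deletion makes a simple $n$-vertex graph bipartite. Then the graph contains*
$$\Omega\big(\min\{\tau,\tau^2/n\}/\log(n^2/\tau)\big)$$
*edge-disjoint odd cycles.*

PROOF. Take a maximum cut. Let $G_1$ consist of its edges and let $K$ consist of the other $\tau$ edges. For every vertex set $B$ we have $|\nabla_{G_1}(B)|\ge|\nabla_K(B)|$, since otherwise switching the sides of the vertices in $B$ would enlarge the cut.

Summing over the components of $G_1\setminus F$ shows that an edge set $F$ separates at most $|F|$ demand pairs. Hence $M'=\tau$ for $(G_1,K)$. Each path given by Corollary 11 has even length, and forms an odd cycle with its own demand edge. ∎

## 5. OPTIMALITY AND OTHER COMMENTS

The planar example of [11] has $n=\Theta(k^2)$, $M=\Theta(k)$ and $\nu=1$. So Theorem 1(ii) is optimal.

For part (iii) we blow up the expander example of [10]. Let $H$ be a simple cubic expander on a large even number $N$ of nodes. Replace each node by $b$ vertices and each edge by $K_{b,b}$, so that $n=bN$ and $C=3bn/2$. The second Laplacian eigenvalue is $\Omega(b)$, so $|\nabla(B)|=\Omega(b|B|)$ whenever $|B|\le n/2$.

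Let two vertices form a demand pair if their nodes are at distance greater than $\log N-3$ in $H$. A set with no demand pair has at most $n/2$ vertices. Hence $M=\Theta(bn)$ and $n^2/M=\Theta(N)$. Every $K$-path has more than $\log N-3$ edges, so $M/\nu=\Omega(\log(n^2/M))$ for every $b\ge1$. Adding a disjoint clique on $n$ new vertices makes $\delta$ constant and $\epsilon=\Theta(1/N)$. Thus $\log(1/\epsilon)$ is the correct order even at constant density.

### 5.1 Proof of Theorem 2

We place a planar gadget at each node of an expander and choose the demands at random. Planarity limits the number of ways in which disjoint paths can pair up the terminals. Our count adapts the classical description of disjoint curves on a surface by normal coordinates.

*The graph.* Take the $4w\times4w$ grid. Split each vertex into two adjacent vertices, the first keeping the left and upper edges and the second keeping the right and lower edges. This gadget is planar and has maximum degree $3$. Its rows are disjoint paths, as are its columns, and every row meets every column. The left ends of the rows are its *ports*. Divide them into four *sides* of $w$ consecutive ports.

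Let $H$ be a simple cubic graph on $N$ nodes with edge expansion at least an absolute constant $h>0$. Take one gadget for each node, and assign three of its sides to the three incident edges. For each edge of $H$, join the two assigned sides by $w$ *connecting edges*, in order. Attach a terminal leaf to each port of the fourth side.

The resulting graph has maximum degree $3$ and $k=wN$ terminals, and both $n$ and $C$ are $\Theta(w^2N)$. The demand graph $K$ will be a perfect matching of the terminals.

*The multicut.* We show that $M=\Theta(k)$ for every such $K$. Clearly $M\le k/2$.

Let $U$ be a vertex set. If $U$ contains $j$ ports of a gadget, then it cuts at least $\min\{j,4w-j\}$ edges of that gadget. Otherwise some row would lie entirely inside $U$ and another entirely outside, and all $4w$ columns would be cut.

Let $U_H$ be the set of nodes with more than $2w$ ports in $U$. Call a port *deviant* if its membership in $U$ differs from the membership of its node in $U_H$. By the previous paragraph there are at most $|\nabla(U)|$ deviant ports. A connecting edge over an edge of $H$ leaving $U_H$ is either cut or has a deviant end. Hence
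$$hw\min\{|U_H|,N-|U_H|\}\le2|\nabla(U)|.$$
If $U$ contains $u$ terminals, the same reasoning on the leaf edges gives $\big|u-w|U_H|\big|\le2|\nabla(U)|$. Together these give $|\nabla(U)|=\Omega(\min\{u,k-u\})$.

After a multicut is removed, each component contains at most $k/2$ terminals. Summing over the components gives $M=\Omega(k)$. In particular, $\epsilon=\Theta(1/w)$ and $n/M=\Theta(w)$.

*The flow.* Edge-disjoint paths between terminals are vertex-disjoint, because degrees are at most $3$ and terminals are leaves. Call a matching of $f$ pairs of terminals *realizable* if its pairs can be joined by such paths. We claim that the number of realizable matchings with $f$ pairs is at most
$$\binom k{2f}\,3^{2f}\,(w+1)^{6N}. \tag{7}$$

A *diagram* specifies, in each gadget, a noncrossing partial matching of the ports, whose pairs we call *chords*. We require that each connecting edge have both ends matched or neither. Following chords and connecting edges then defines a partial matching of the terminals; closed loops are ignored. By planarity of the gadgets, every realizable matching arises from a diagram. Choose such a diagram with as few chords as possible.

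In this diagram, no chord has both ends on the same connecting side. Suppose that one does, and take an innermost such chord $ij$. No port between $i$ and $j$ is matched. The corresponding ports $i',j'$ of the neighboring gadget are therefore matched, and no port between them is. If $i'j'$ is a chord, delete the closed loop. Otherwise there are chords $i'x$ and $j'x'$, and we replace $ij$, $i'x$ and $j'x'$ by $xx'$. No other chord separates $x$ from $i'$, $i'$ from $j'$, or $j'$ from $x'$, so none crosses $xx'$. In both cases the terminal matching is unchanged and there are fewer chords, a contradiction.

Now record the $2f$ matched terminals. For each, record whether its port opens a chord within the terminal side, closes such a chord, or is matched to another side. These labels determine all chords within terminal sides. Record also, for each gadget and each of its six pairs of sides, the number of chords between the two sides. Since chords do not cross, these numbers determine which ends are joined, in terms of their order along each side. Connecting edges preserve this order. The record therefore determines the terminal matching, which proves (7).

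Choose $K$ uniformly at random. If $f\le k/4$, a fixed matching of $f$ pairs lies in $K$ with probability
$$\prod_{i=0}^{f-1}\frac1{k-1-2i}\le(2/k)^f.$$
By (7), the expected number of realizable matchings with $f$ pairs contained in $K$ is at most
$$(34k/f^2)^f(w+1)^{6N}.$$
Take $f=\lceil24N\log(w+1)/\log N\rceil$. For $N\ge\max\{w^2,N_0\}$ with $N_0$ large enough, we have $f\le k/4$ and $34k/f^2<N^{-1/4}$. The expectation is then less than $1$, so some $K$ has $\nu<f$. Since $\log k=\Theta(\log N)$, this instance has $M/\nu=\Omega(w\log k/\log w)$. ∎

A factor $\log(n/M)$ separates Theorem 2 from Theorem 1(i). We do not know which of the two gives the correct order when $M$ is much smaller than $n$. We also do not know whether the bound for graphs excluding $K_{r,r}$ can be taken to be $O((1+n/M)\log r)$ when $r$ grows.
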